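# The limit law of smooth change point estimators: explicit tails and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** If a regression function leaves its baseline like $(x-\theta_0)^q$ with $0<q<1/2$, the rescaled least squares estimator of $\theta_0$ converges to the maximizer $\tau$ of $B(t)-|t|^{2H}/2$. Here $B$ is a fractional Brownian motion with index $H=q+1/2$. This law is common to many cusp models and has so far been accessible through simulation and rough bounds. We solve explicitly the free boundary problem that governs its tails. With the resulting constant $I$ we prove a normal bound for $P(|\tau|\ge t)$, valid for every $t$, which gives confidence intervals in closed form. The density of $\tau$ satisfies $\ln p(t)=-It^{2H}-(c+o(1))t^{H/(1+H)}$ with $c>0$. The same constant $I$ determines the moderate deviations of the least squares estimator and the tails of the limit law of Bayes estimators. We deduce the exact Bahadur efficiency of least squares, which is less than one for every $q<1/2$.

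**Keywords** Regression · Change points · Cusp estimation · Fractional Brownian motion · Asymptotic distribution · Bahadur efficiency

## 1 Introduction

Estimators of the location of a sharp cusp have a nonstandard limit law. It was found by Prakasa Rao (1968) for densities and studied by Ibragimov and Has'minskii (1981, Chap. 6) and Pflug (1982). The same law appears for gradual changes in regression (Hušková 1999; Döring and Jensen 2015; Döring 2015) and for signals in white noise (Chernoyarov et al. 2018). Dachian et al. (2018) survey further examples, among them Poisson and diffusion processes. For recent work on gradual changes see Hušková et al. (2026). Our subject is the limit law itself.

We work in the model of Döring and Jensen (2015). The observations $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with

$$Y_i=f_{\theta_0,q}(X_i)+\epsilon_i,\qquad f_{\theta,r}(x):=(x-\theta)^r\,1_{(\theta,1]}(x).$$

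Both $\theta_0\in(0,1)$ and $q\in(0,1/2)$ are unknown. The design density $d_X$ is bounded and bounded away from zero on $[0,1]$, and it is continuous at $\theta_0$. The errors are independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. Let $(\hat\theta_n,\hat q_n)$ be the least squares estimator over $[0,1]\times[0,\infty)$.

Put $H:=q+1/2$. Let $B$ be the continuous centered Gaussian process on $\mathbb R$ with $B(0)=0$ and $E(B(s)-B(t))^2=|s-t|^{2H}$. Define

$$W(t):=B(t)-\tfrac12|t|^{2H},\qquad \tau:=\operatorname*{argmax}_{t\in\mathbb R}W(t).$$

The maximizer is a.s. unique (Pflug 1982). We need the constants

$$\gamma:=\frac{\Gamma(1+q)\Gamma(1-2q)}{\Gamma(1-q)},\qquad A:=\frac{\gamma\,d_X(\theta_0)}{(2q+1)\sigma^2}.$$

The normalizing integral of the Mandelbrot–Van Ness representation is $\int(y_+^q-(y-1)_+^q)^2dy=\gamma/(2q+1)$. Theorems 2 and 4 of Döring and Jensen (2015) therefore give

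$$(nA)^{1/(2H)}(\hat\theta_n-\theta_0)\rightsquigarrow\tau,\qquad \sqrt n(\hat q_n-q)=O_P(1).\tag{1}$$

They pose the explicit description of this limit as an open problem.

The law of $\tau$ is known at the two ends of the range. It is normal for $H=1$, and for $H=1/2$ it follows from the Markov property (Shepp 1979). In between, Kordzakhia et al. (2017) report that no analytical method is available, and they simulate the law. The known tail bounds have the form $\exp(-ct^{2H})$ with constants that are not claimed to be sharp. See Ibragimov and Has'minskii (1981) and, for the limit of Bayes estimators, Novikov et al. (2014).

We determine the exact constant. Let $\rho=\rho(q)>0$ and $I=I(q)$ be defined by

$$2q\int_0^\rho x^{q-1}(1+x)^q\,dx=\gamma,\qquad I:=\frac{\rho^{2q}}{2\gamma}.\tag{2}$$

Write $\bar\Phi$ for the standard normal tail and $p$ for the density of $\tau$. Our main results are

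$$P(|\tau|\ge t)\le4\bar\Phi\big(\sqrt{2I}\,t^H\big)\quad\text{for all }t>0,$$

$$\ln p(t)=-It^{2H}-(\lambda K+o(1))\,t^{H/(1+H)}\quad\text{as }t\to\infty.$$

Here $K$ is an explicit integral, and $\lambda>0$ is the free energy of $B$ above a wall. The second term is absent in both solved cases, where the correction is $O(\ln t)$. These two results apply to every model with limit $\tau$. For the regression model we also find the exponential decay rate of $P(|\hat\theta_n-\theta_0|>\delta_n)$ in the whole moderate deviation zone, and we compare it with the best rate that any estimator can reach.

Several tools come from earlier work. Hashorva et al. (2015) reduce non-crossing probabilities of $B$ to a minimum norm problem. Mandjes et al. (2006) study a problem of this kind with a free boundary for a linear barrier. The form of our solution was suggested by the balayage formula of Riesz (1938). The second term is analogous to the Airy term for Brownian motion near a parabola (Groeneboom 1989; Ferrari and Spohn 2005). In place of the Markov property we use subadditivity, as Li and Linde (1998) do for small balls, together with log-concavity.

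Section 2 solves the variational problem. The normal bound is proved in Sect. 3 and the expansion of the density in Sect. 4. Section 5 treats moderate deviations and efficiency. Numerical values and conclusions follow in Sects. 6 and 7. The lemmas are proved in the appendix. The letters $c$ and $C$ denote positive constants that may change from line to line. Standard facts on Gaussian measures are used as in Ledoux (1996) and Li and Shao (2001).

## 2 The rate constant

The Cameron–Martin space $\mathbb H$ consists of the functions $g(s)=E(\xi B(s))$, where $\xi$ lies in the closed linear span of $B$, and $\|g\|^2=E\xi^2$. It contains $C_c^\infty(\mathbb R\setminus\{0\})$, and $\|g(c\,\cdot)\|=|c|^H\|g\|$.

We look for the smallest $g$ that moves the maximum of $g-|\cdot|^{2H}/2$ to the point $1$. Put $a:=\rho/(1+\rho)$ and

$$\nu(u):=\frac{\sin\pi q}{\pi}\,\frac{a^q}{u\,(u-a)^q(1-u)^{q+1}},\qquad a<u<1.\tag{3}$$

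For $t>0$ and $s\in\mathbb R$ define

$$\xi_t:=\int_a^1(B(t)-B(tu))\nu(u)\,du,\qquad\varphi(s):=E(\xi_1B(s)),\qquad m(s):=\varphi(s)-\tfrac12|s|^{2H}.$$

Although $\nu$ has infinite mass, the integral converges in $L_2$ because $H>q$. It also converges pathwise and is continuous in $t$, since $B$ is locally Hölder of every order below $H$. By self-similarity,

$$\varphi_t(s):=E(\xi_tB(s))=t^{2H}\varphi(s/t).$$

The following lemma is the basis of all our results.

**Lemma 1** *The function $m$ is strictly increasing on $(-\infty,a]$, constant on $[a,1]$, and smaller than $m(1)$ on $(1,\infty)$. Moreover,*

$$\|\varphi\|^2=\frac12\int_a^1(1-u^{2H})\nu(u)\,du=2I.\tag{4}$$

It implies that $\varphi$ is the solution.

**Lemma 2** (i) *Let $g\in\mathbb H$ and $|t|\ge1$. If the maximum of $g-|\cdot|^{2H}/2$ between $0$ and $t$ is attained at $t$, then $\|g\|^2/2\ge I$.*

(ii) *There are $g\in\mathbb H$ with $\|g\|^2/2$ arbitrarily close to $I$ such that $g-|\cdot|^{2H}/2$ has a unique maximizer, which lies in $(1,2)$.*

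(iii) *We have $1/8<I<2^{2H-3}$.*

Thus the least costly way to produce an error of size $t$ makes the criterion flat on the whole interval $[at,t]$.

## 3 A normal bound

**Theorem 1** *For all $T>0$,*

$$P(|\tau|\ge T)\le4\bar\Phi\big(\sqrt{2I}\,T^H\big).$$

*Proof* If $\tau=t>0$, then $B(t)-B(tu)\ge t^{2H}(1-u^{2H})/2$ for all $u\in(a,1)$. By (4), this gives $\xi_t\ge v(t):=2It^{2H}$.

Let $0<s\le t$ and $r=s/t$. Since $m$ is nondecreasing on $[0,1]$,

$$E(\xi_s\xi_t)=t^{2H}\int_a^1(\varphi(r)-\varphi(ru))\nu(u)\,du\ge\frac{s^{2H}}2\int_a^1(1-u^{2H})\nu(u)\,du=v(s),$$

with equality for $s=t$. Let $B_0$ be a standard Brownian motion. The process $\xi_t/v(t)$ has the same variances as $B_0(v(t))/v(t)$, and its covariances are at least as large. For $0<c<1$, Slepian's inequality, time inversion and the reflection principle give

$$P(\tau\ge T)\le P\Big(\sup_{t\ge T}\frac{\xi_t}{v(t)}>c\Big)\le P\Big(\sup_{v\ge v(T)}\frac{B_0(v)}v>c\Big)=2\bar\Phi\big(c\sqrt{v(T)}\big).$$

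Let $c\uparrow1$ and use the symmetry of $\tau$. □

**Corollary 1** *Let $\hat\sigma_n^2$ and $\hat d_n$ be consistent for $\sigma^2$ and $d_X(\theta_0)$, and let $\bar\Phi(z)=\alpha/4$. Then the interval*

$$\hat\theta_n\pm\left(\frac{(2\hat q_n+1)\,\hat\sigma_n^2\,z^2}{n\,\hat d_n\,\rho(\hat q_n)^{2\hat q_n}}\right)^{1/(2\hat q_n+1)}$$

*has asymptotic coverage at least $1-\alpha$.*

*Proof* By (1), $P(0<\hat q_n<1/2)\to1$ and $(\hat q_n-q)\ln n\to0$ in probability. Hence the half-length multiplied by $(nA)^{1/(2H)}$ tends in probability to $(z^2/(2I))^{1/(2H)}$. Apply (1) and Theorem 1. □

Theorem 2 below shows that $I$ cannot be replaced by a larger constant. In particular, the length of this interval divided by the length based on the exact quantile tends to one as $\alpha\to0$.

## 4 The density and its tails

The first part of the next lemma uses the change of measure of Dieker and Yakir (2014).

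**Lemma 3** (i) *The variable $\tau$ has the even, continuous density*

$$p(t)=E\left(\frac{e^{W(\tau-t)}}{\int e^{W(s)}ds}\right).$$

(ii) *If $T\ge2$, $s,t\in[T-1,T+1]$ and $|s-t|\le T^{-5}$, then $p(s)\le e\,p(t)+C\exp(-cT^{4H})$.*

On the flat part of $m$ the random fluctuations have to stay on one side of a wall. The next lemma gives the cost of this constraint. Put $\beta:=1/(1+H)$. For an interval $J$, a weight $w\ge0$ and a function $y$, let

$$F_{J,w}(y):=\exp\Big(-\int_Jwy\Big)\,1\{y\ge0\text{ on }J\}.$$

**Lemma 4** *The limit*

$$\lambda:=-\lim_{L\to\infty}L^{-1}\ln EF_{[1,L],1}(B)\tag{5}$$

*exists in $(0,\infty)$. Let $0<b\le1$, and let $w$ be positive and continuous on $(0,b)$ with $w(x)\le Cx^{-q-1}(b-x)^{-q}$.*

(i) *With the supremum taken over continuous functions $h$,*

$$\limsup_{\Lambda\to\infty}\Lambda^{-\beta}\ln\sup_hEF_{(0,b),\Lambda w}(B+h)\le-\lambda\int_0^bw^\beta.$$

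(ii) *Let $V\ge0$ be continuous on $\mathbb R$ and positive outside $[0,b]$, with $\liminf_{|x|\to\infty}V(x)/|x|^{2H}>0$. Let $\eta=\Lambda^{-N}$ for a fixed $N>0$, and put*

$$G(y):=\exp\Big(-\Lambda\int_0^bw|y|\Big)\,1\{y+\Lambda V\ge0\text{ outside }[-\eta,\eta]\}.$$

*Then $\liminf_{\Lambda\to\infty}\Lambda^{-\beta}\ln EG(B)\ge-\lambda\int_0^bw^\beta$.*

**Theorem 2** *Let $K:=\int_a^1\nu(u)^{1/(1+H)}du$. As $T\to\infty$,*

$$\ln p(T)=-IT^{2H}-(\lambda K+o(1))\,T^{H/(1+H)}.$$

*The same expansion holds for $\ln P(|\tau|>T)$. In particular, $\tau$ is not normal, and $E\exp(c|\tau|^{2H})<\infty$ if and only if $c\le I$.*

*Proof* Put $\Lambda=T^H$ and $\eta=T^{-6}$. By self-similarity, $\tau/T$ is distributed as the maximizer of $B(s)-\Lambda|s|^{2H}/2$. Shifting $B$ by $\Lambda\varphi$ turns this process into $B+\Lambda m$. Set

$$\tilde B(x)=B(1)-B(1-x),\quad V(x)=m(1)-m(1-x),\quad w(x)=\nu(1-x),\quad b=1-a.$$

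Then $\tilde B$ has the law of $B$, and $\xi_1=\int_0^bw\tilde B$. The Cameron–Martin formula and (4) give

$$P(|\tau-T|\le T^{-5})=e^{-I\Lambda^2}E\big(e^{-\Lambda\xi_1}1_{\mathcal A}\big),\tag{6}$$

where $\mathcal A$ is the event that the a.s. unique minimizer of $\tilde B+\Lambda V$ lies in $[-\eta,\eta]$. By Lemma 1 and the bound $|\varphi(s)|\le\|\varphi\||s|^H$, the functions $w$ and $V$ satisfy the conditions of Lemma 4. Also $V=0$ on $[0,b]$.

The process $\tilde B+\Lambda V$ vanishes at zero. If it is nonnegative outside $[-\eta,\eta]$, then $\mathcal A$ occurs. So the expectation in (6) is at least $EG(\tilde B)$.

For the upper bound, let $\Omega$ be the event that $|\tilde B(x)|\le|x|^{H-1/4}$ for all $|x|\le\eta$. Scaling and Fernique's theorem give $P(\Omega^c)\le Ce^{-cT^3}$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $Ce^{2I\Lambda^2-cT^3}$ to the expectation, which is negligible.

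On $\Omega\cap\mathcal A$ the minimum is at least $-\eta^{H-1/4}$. Hence $\tilde B+h\ge0$ on $(0,b)$, where $h(x)=\min(x,\eta)^{H-1/4}$. Since $H-1/4=q+1/4$, we have $\Lambda\int wh\le C\Lambda\eta^{1/4}\to0$. The contribution of $\Omega$ is therefore at most $(1+o(1))EF_{(0,b),\Lambda w}(\tilde B+h)$.

Both parts of Lemma 4 now yield

$$\ln P(|\tau-T|\le T^{-5})=-I\Lambda^2-(\lambda K+o(1))\Lambda^\beta.$$

By Lemma 3(ii), the left side equals $\ln p(T)+O(\ln T)$. This proves the expansion of the density. Integration over $[T,T+1/T]$ and over $[T,\infty)$ gives the lower and upper bounds for the tail. □

## 5 Moderate deviations and efficiency

We return to the regression model and assume in addition that $Ee^{c|\epsilon_1|}<\infty$ for some $c>0$. Let

$$\delta_n\to0,\qquad v_n:=nA\delta_n^{2H}\to\infty.$$

To obtain locally uniform statements, we let the true change point be any sequence $\theta_n\to\theta_0$. The least squares estimator maximizes

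$$\mathcal L_n(\theta,r):=\frac1{2\sigma^2}\sum_{i=1}^n\big(\epsilon_i^2-(Y_i-f_{\theta,r}(X_i))^2\big).$$

Put $Z_n(s,t):=\mathcal L_n(\theta_n+\delta_ns,\,q+\delta_n^Ht)/v_n$ and $Q_R:=[-R,R]\times[-R^H,R^H]$. Note that $Z_n(0,0)=0$.

**Lemma 5** (i) *We have*

$$\lim_{R\to\infty}\limsup_{n\to\infty}v_n^{-1}\ln P\Big(\sup_{(s,t)\notin Q_R}Z_n(s,t)\ge0\Big)=-\infty.$$

(ii) *There is $c_0>0$ such that, for each $R$, the processes $Z_n$ satisfy the large deviation principle in $C(Q_R)$ with speed $v_n$ and good rate function*

$$\mathcal I(z)=\inf\Big\{\tfrac12(\|g\|^2+y^2):\ z(s,t)=g(s)-\tfrac12|s|^{2H}+c_0yt-\tfrac12c_0^2t^2\text{ on }Q_R\Big\}.$$

**Theorem 3** *We have $v_n^{-1}\ln P(|\hat\theta_n-\theta_n|>\delta_n)\to-I$. Equivalently,*

$$\ln P(|\hat\theta_n-\theta_n|>\delta_n)\sim-\frac{\rho^{2q}\,d_X(\theta_0)}{2(2q+1)\sigma^2}\;n\,\delta_n^{2q+1}.$$

*Proof* By Lemma 5(i) we may maximize over $Q_R$ for a large fixed $R$. The functions that have a maximizer with $|s|\ge1$ form a closed set. On it $\mathcal I\ge I$, by Lemma 2(i). The functions all of whose maximizers have $s>1$ form an open set. On it $\inf\mathcal I\le I$, by Lemma 2(ii). Now apply Lemma 5(ii). □

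Following Bahadur (1960), we compare estimators $T_n$ by the exponential decay of their error probabilities. Let

$$\mathcal R_n(T_n):=\sup_{|\theta-\theta_0|\le3\delta_n}P_\theta(|T_n-\theta|>\delta_n).$$

A competitor can be built from pairwise tests, in the manner of Huber (1968) and Birgé (1983). With $\Pi_n(\theta):=-\inf_r\sum_i(Y_i-f_{\theta,r}(X_i))^2$, put

$$\theta_n^*:=\delta_n+\inf\{\theta\in[0,1]:\ \Pi_n(\theta)>\Pi_n(\theta')\text{ for all }\theta'\in[\theta+2\delta_n,1]\}.$$

This estimator depends on the tolerance $\delta_n$, but not on $q$.

**Theorem 4** *We have $\limsup v_n^{-1}\ln\mathcal R_n(\theta_n^*)\le-2^{2H-3}$. If the errors are normal, every sequence of estimators satisfies $\liminf v_n^{-1}\ln\mathcal R_n(T_n)\ge-2^{2H-3}$. The efficiency of least squares is then*

$$\operatorname{eff}(q):=\frac{I}{2^{2H-3}}=\frac2\gamma\Big(\frac\rho2\Big)^{2q}<1.$$

*Proof* Suppose that $\Pi_n(\theta_n)>\Pi_n(\theta)$ whenever $|\theta-\theta_n|\ge2\delta_n$. Then the set in the definition of $\theta_n^*$ contains $\theta_n$ and no point $\theta\le\theta_n-2\delta_n$. Hence $|\theta_n^*-\theta_n|\le\delta_n$.

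A larger error therefore implies $\sup_{|s|\ge2,\,t}Z_n(s,t)\ge\sup_tZ_n(0,t)$. By Lemma 5(i) we may restrict both suprema to $Q_R$, which gives a closed set of functions. For a function of finite rate in this set, $g(s)\ge|s|^{2H}/2$ for some $|s|\ge2$. Since $g(s)\le\|g\||s|^H$, its rate is at least $2^{2H-3}$. This proves the first assertion.

For the second, take $2<s<3$ and test $\theta_0$ against $\theta_0+s\delta_n$. Given the design, the two error probabilities of any test sum to at least $2\bar\Phi(D_n/2)$, where

$$D_n^2=\sigma^{-2}\sum_i(f_{\theta_0+s\delta_n,q}-f_{\theta_0,q})^2(X_i).$$

By (13) below, $ED_n^2\sim s^{2H}v_n$. The function $x\mapsto\bar\Phi(\sqrt x/2)$ is convex, so $\mathcal R_n(T_n)\ge\bar\Phi(\sqrt{ED_n^2}/2)$. Take logarithms and let $s\downarrow2$. The last assertion follows from Theorem 3 and Lemma 2(iii). □

In cusp models the Bayes estimators are asymptotically minimax for quadratic loss, and their limit is

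$$\zeta:=\int te^{W(t)}dt\Big/\int e^{W(t)}dt,$$

see Dachian et al. (2018). Novikov et al. (2014) proved that $E\exp(c|\zeta|^{2H})$ is finite for small $c$. We find the critical value. It shows that the Bayes limit does not improve on the tail exponent of $\tau$.

**Theorem 5** *As $T\to\infty$, $\ln P(|\zeta|>T)\sim-IT^{2H}$. Hence $E\exp(c|\zeta|^{2H})$ is finite for $c<I$ and infinite for $c>I$.*

*Proof* Regard $B$ as a Gaussian element of the separable Banach space of continuous functions $x(s)=o(|s|)$, $|s|\to\infty$, with norm $\sup|x(s)|/(1+|s|)$. With $\Lambda=T^H$, the family $B/\Lambda$ satisfies the large deviation principle with speed $\Lambda^2$ and good rate function $\|g\|^2/2$.

Let $z_\Lambda(x)$ be the mean of the density proportional to $\exp(\Lambda^2(x(s)-|s|^{2H}/2))$. Then $\zeta/T$ has the law of $z_\Lambda(B/\Lambda)$. Suppose that $x_k\to x$ and $\Lambda_k\to\infty$. Since $2H>1$, Laplace's method shows that all limit points of $z_{\Lambda_k}(x_k)$ lie between the smallest and the largest maximizer of $x-|\cdot|^{2H}/2$.

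Let $I'<I$. By Lemma 2(i) and compactness, $|z_\Lambda|<1$ on a fixed neighborhood of $\{\|g\|^2/2\le I'\}$ for all large $\Lambda$. This gives the upper bound. Likewise, $z_\Lambda>1$ for large $\Lambda$ on a neighborhood of each $g$ in Lemma 2(ii), which gives the lower bound. □

## 6 Numerical results

Table 1 is obtained from (2). Its last column is the upper bound of Theorem 1 for the 95% quantile of $|\tau|$.

**Table 1** Constants of the limit law

| $q$ | $a$ | $I$ | $\operatorname{eff}(q)$ | Quantile bound |
|---|---|---|---|---|
| $\downarrow0$ | 0 | 1/8 | 1/2 | 20.1 |
| 0.1 | 0.001 | 0.130 | 0.451 | 11.8 |
| 0.2 | 0.065 | 0.146 | 0.443 | 7.63 |
| 0.25 | 0.151 | 0.161 | 0.456 | 6.24 |
| 0.3 | 0.276 | 0.183 | 0.482 | 5.15 |
| 0.4 | 0.609 | 0.260 | 0.598 | 3.52 |
| $\uparrow1/2$ | 1 | 1/2 | 1 | 2.24 |

The limits $1/8$ and $1/2$ agree with the known laws for $H=1/2$ and $H=1$. The exact quantiles in these two cases are about $11.0$ and $1.96$, so the bound is conservative at customary levels.

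The efficiency is not monotone in $q$. For $q=0.2$, least squares needs about $2.26$ times as many observations as $\theta_n^*$ to reach the same error exponent.

## 7 Conclusions

For $0<q<1/2$, the constant in (2) governs the tails of both classical limit laws of cusp estimation and the moderate deviations of least squares. It also gives confidence intervals that need only normal quantiles.

We have not found a closed form for the entire law of $\tau$. By Lemma 3 and the formula of Dieker and Yakir (2014), $2^{1/(2H)}p(0)$ is Pickands' constant of index $2H$. A closed form for $p$ would therefore evaluate that constant, for which we know of no formula when $1/2<H<1$. The value of $\lambda$ in (5) also remains open. We expect the method to extend to the parabolic drift that arises under misspecification (Chernoyarov et al. 2018).

## Appendix

*Proof of Lemma 1* Suppose that an integrand equals $g(u)|u-u_0|^{-q-1}$ on one side of $u_0$, with $g$ smooth. The integral cut off at distance $\varepsilon$ from $u_0$ is $C_1\varepsilon^{-q}+C_0+o(1)$. We write $\mathrm{fp}\int$ for its finite part $C_0$. Because $0<q<1$, the finite part is invariant under smooth substitutions, and it is the ordinary integral if $g(u_0)=0$. Euler's beta formula remains valid for it.

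*Step 1: two integrals.* For $r>0$ let

$$G_1(r)=\frac{\sin\pi q}\pi\,\mathrm{fp}\!\int_0^1\frac{(r+y)^{2q}\,dy}{y^{q+1}(1-y)^q},\qquad G_2(r)=\frac{\sin\pi q}\pi\,\mathrm{fp}\!\int_0^1\frac{(r+y)^{2q}\,dy}{y^q(1-y)^{q+1}}.$$

The beta formula gives $G_1(0+)=1$ and $G_2(0+)=-1$. For the first limit, subtract $r^{2q}$ in the numerator and use $0\le(r+y)^{2q}-r^{2q}\le y^{2q}$.

Differentiate in $r$ and substitute $z=(1+r)y/(r+y)$. Since $\Gamma(-q)\Gamma(1-q)/\Gamma(1-2q)=-\pi/(\gamma\sin\pi q)$, we get

$$G_1'(r)=-\frac{2q}\gamma r^{q-1}(1+r)^q,\qquad G_2'(r)=-\frac{2q}\gamma r^q(1+r)^{q-1}.$$

Thus $G_1(\rho)=0$ by (2), and $G_1(r)+G_2(r)=-2r^q(1+r)^q/\gamma$. The substitutions $u=\rho/(\rho+y)$ and $u=(\rho+y)/(1+\rho)$, respectively, now give

$$\mathrm{fp}\!\int_a^1\nu=G_1(\rho)=0,\qquad\mathrm{fp}\!\int_a^1u^{2H}\nu(u)\,du=a^qG_2(\rho)=-4I.\tag{7}$$

This proves the second equality in (4).

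*Step 2: the shape of $m$.* The covariance of $B$ gives

$$2\varphi(s)=\int_a^1\big(1-u^{2H}+|s-u|^{2H}-|s-1|^{2H}\big)\nu(u)\,du.\tag{8}$$

For $s<0$ the integrand increases in $s$, since $2H>1$. Hence $m$ is strictly increasing on $(-\infty,0]$.

Let $s>0$ with $s\ne a,1$. By (7) and (8), $2m(s)$ differs by a constant from

$$U(s):=\mathrm{fp}\!\int_a^1|s-u|^{2H}\nu(u)\,du-s^{2H}+a^q.$$

With principal branches, consider

$$\Psi(z)=a^q\,z^{-1}(z-a)^{-q}(z-s)^{2q+1}(z-1)^{-q-1}.$$

The three fractional exponents add up to zero. So $\Psi$ is meromorphic outside the cut $[\min(a,s),\max(1,s)]$. Its only pole is at $0$, with residue $s^{2H}$, and $z\Psi(z)\to a^q$ at infinity.

Shrink a contour onto the cut. The circle of radius $\varepsilon$ around $1$ contributes $C_1\varepsilon^{-q}+o(1)$, and the circles around $a$ and $s$ contribute $o(1)$. Therefore

$$\frac1\pi\,\mathrm{fp}\!\int_{\rm cut}\operatorname{Im}\Psi(u+i0)\,du=s^{2H}-a^q.\tag{9}$$

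For $u\in(a,1)$ the phase of $\Psi(u+i0)$ is $e^{-i\pi(q+1)}$ if $u>s$ and $e^{i\pi q}$ if $u<s$. Both have imaginary part $\sin\pi q$. Thus $\pi^{-1}\operatorname{Im}\Psi(u+i0)=|s-u|^{2H}\nu(u)$ on $(a,1)$.

If $a<s<1$, then (9) says that $U(s)=0$.

If $0<s<a$, the phase on $(s,a)$ is $e^{-i\pi(2q+1)}$, and

$$U(s)=-\frac{a^q\sin2\pi q}\pi\int_s^a\frac{(u-s)^{2H}\,du}{u(a-u)^q(1-u)^{q+1}}.$$

This is negative and strictly increasing in $s$.

If $s>1$, the phase on $(1,s)$ is $e^{i\pi(2q+1)}$. The function $g(u)=(s-u)^{2H}u^{-1}(u-a)^{-q}$ decreases strictly to zero on $[1,s]$, so

$$U(s)=\frac{a^q\sin2\pi q}\pi\,\mathrm{fp}\!\int_1^s\frac{g(u)\,du}{(u-1)^{q+1}}=\frac{a^q\sin2\pi q}{\pi q}\int_1^s\frac{g'(u)\,du}{(u-1)^q}<0.$$

Since $m$ is continuous, it has the stated shape. Finally, $\|\varphi\|^2=\int_a^1(\varphi(1)-\varphi(u))\nu(u)\,du$. As $m$ is constant on $[a,1]$, this gives the first equality in (4). □

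*Proof of Lemma 2* (i) By symmetry let $t\ge1$. By (4),

$$\langle g,\varphi_t\rangle=\int_a^1(g(t)-g(tu))\nu(u)\,du\ge2It^{2H}=\|\varphi_t\|^2.$$

Hence $\|g\|^2\ge2It^{2H}+\|g-\varphi_t\|^2$.

(ii) Take $t\in(1,2)$ close to $1$. Add to $\varphi_t$ a small smooth bump that vanishes near zero and has its unique maximum at $t$.

(iii) From $m(1)>m(0)=0$ we get $\|\varphi\|\ge\varphi(1)>1/2$, so $I>1/8$. Next let $g(s)=E(B(s)B(2))/2$. Then

$$g(s)-\tfrac12|s|^{2H}=\tfrac14\big(2^{2H}-|s|^{2H}-|s-2|^{2H}\big)$$

is strictly concave and maximal at $1$. In particular $g\ne\varphi$. The inequality in (i) gives $I<\|g\|^2/2=2^{2H-3}$. □

*Proof of Lemma 3* Put $M=\int e^W$. By the Cameron–Martin formula, the law of $W$ under $e^{W(s)}dP$ is the law of $W(\cdot-s)-W(-s)$ under $P$. For a Borel set $D$ this gives

$$E\big(1_D(\tau-s)e^{W(s)}/M\big)=E\big(1_D(\tau)e^{W(-s)}/M\big).$$

Integration over $s$ yields $\int_Dp=P(\tau\in D)$.

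Let $\Omega_T$ be the event that $|\tau|\le T^2$ and that $|W(x)-W(y)|\le1$ whenever $|x|,|y|\le2T^2$ and $|x-y|\le T^{-5}$. Theorem 1, scaling and a union bound over $CT^7$ intervals give $P(\Omega_T^c)\le C\exp(-cT^{4H})$.

On $\Omega_T$ we have $e^{W(\tau)}/M\le eT^5$. Hence $e^{W(\tau)}/M$ is square integrable. By dominated convergence $p$ is continuous, and by symmetry it is even. For (ii), use $W(\tau-s)\le W(\tau-t)+1$ on $\Omega_T$ and the Cauchy–Schwarz inequality on $\Omega_T^c$. □

*Proof of Lemma 4* Call $-\ln P(\mathcal E)$ the *cost* of an event $\mathcal E$. We use three facts about a continuous centered Gaussian process $R$.

(a) The cost of a countable intersection of closed symmetric convex events is at most the sum of their costs. This is the Gaussian correlation inequality (Royen 2014).

(b) Suppose that $\|R(x)-R(y)\|_{L_2}\le|x-y|^{H'}$ on an interval of length $l$, with $0<H'\le1$. Then the event that $R$ oscillates by at most $\varepsilon$ there costs at most $C_{H'}\,l\,\varepsilon^{-1/H'}$. For $\varepsilon\le l^{H'}$ this is Talagrand's entropy bound (Ledoux 1996, Chap. 7). For larger $\varepsilon$ it follows by monotonicity and Markov's inequality.

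(c) If $G$ is log-concave, so is $h\mapsto EG(R+h)$. This is the Prékopa–Leindler inequality for Gaussian measures (Borell 1974).

*Step 1: independent blocks and the upper bound.* Let $\mathcal W$ be white noise on $\mathbb R\times(0,\infty)$, and let $\psi\in C_c^\infty(0,1)$ be nonzero. The process

$$B(x)=\iint r^{H-1}\Big(\psi\Big(\frac{x-z}r\Big)-\psi\Big(\frac{-z}r\Big)\Big)\mathcal W(dz,dr)$$

has increment variances $C|x-y|^{2H}$, and we normalize $\psi$ so that $C=1$.

For a compact interval $J\subset[0,\infty)$, let $B_J$ be the same integral over $\{(z,r):[z,z+r]\subset J\}$. It vanishes outside the interior of $J$. For non-overlapping $J_1,\dots,J_k$, the processes $B_{J_1},\dots,B_{J_k}$ and $B-\sum B_{J_i}$ are independent. All have increment variances at most $|x-y|^{2H}$, and we take continuous versions.

Let $S(L):=\sup_hEF_{[0,L],1}(B_{[0,L]}+h)$, with $h$ continuous. For a constant weight $v$, translation and scaling give

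$$\sup_hEF_{J,v}(B_J+h)=S(|J|v^\beta).\tag{10}$$

Split $[0,L+L']$ into two intervals and condition on the part of the noise that belongs to neither. This shows $S(L+L')\le S(L)S(L')$. Since $S\le1$, the limit

$$\lambda:=\lim_{L\to\infty}-L^{-1}\ln S(L)=\sup_L-L^{-1}\ln S(L)$$

exists. We identify it with (5) in Step 5.

Taking $h=1$ and using (b) gives $S(L)\ge e^{-CL}$, so $\lambda<\infty$. If $B'$ is an independent copy of $B_{[0,1]}$, then $S(1)^2\le E\exp(-\int_0^1|B_{[0,1]}-B'|)<1$. So $\lambda>0$.

For disjoint compact intervals $D_j\subset(0,b)$, the same conditioning and (10) give

$$EF_{(0,b),\Lambda w}(B+h)\le\prod_jS\big(|D_j|(\Lambda\min\nolimits_{D_j}w)^\beta\big).$$

Let $\Lambda\to\infty$ and then refine the intervals. This proves (i).

*Step 2: the remainder in one block.* For fixed $\varepsilon>0$, we claim that the event

$$\operatorname{osc}_{[0,L]}(B-B_{[0,L]})\le\varepsilon\quad\text{costs }o(L)\text{ as }L\to\infty.\tag{11}$$

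Fix a small $\vartheta>0$. On $[\vartheta L,(1-\vartheta)L]$, only scales $r\ge\vartheta L$ contribute to the increments of this process. Their standard deviations are therefore at most $C(\vartheta L)^{H-1}|x-y|$. By (b) with $H'=1$, an oscillation of at most $\varepsilon/3$ there costs $O(L^H)$. On the two end pieces it costs at most $C\vartheta L\varepsilon^{-1/H}$. Apply (a) and let $\vartheta\to0$.

*Step 3: the remainder on the whole line.* Put $\ell=\Lambda^{-\beta}$, so that $\Lambda\ell^H=1/\ell$. Choose $\kappa\in(q,H)$ with $N(H-\kappa)\le\beta H$. Fix $\varepsilon\in(0,1)$. In Steps 3 and 4 the constants $C$ do not depend on $\varepsilon$, $L$ or $\ell$.

Choose $\delta\in(0,1)$ with $\delta\int_0^bw(x)x^\kappa dx\le\varepsilon$. Then choose $D=[-\vartheta,b+\vartheta]$, with $0<\vartheta<1$, and disjoint compact intervals $D_1,\dots,D_k\subset(0,b)$ such that, with $w_j=\max_{D_j}w$,

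$$\sum_j|D_j|w_j^\beta\le\int_0^bw^\beta+\varepsilon,\qquad\delta^{-1/H}\int_{D\setminus\bigcup D_j}|x|^{-\kappa/H}dx\le\varepsilon.$$

Let $L\ge1$ and $\ell_j=\ell w_j^{-\beta}$. For an offset $u\in[0,1)$, the *blocks* are those intervals $[(i+u)L\ell_j,(i+1+u)L\ell_j]$, $i\in\mathbb Z$, that lie in $D_j$. There are at most $C/(L\ell)$ blocks. Let $R_u=B-\sum B_J$, where the sum runs over the blocks, and put

$$\mathcal E_u=\{|R_u(x)|\le\delta\ell^H|x|^\kappa\text{ on }D,\quad|R_u|\le\Lambda V\text{ outside }D\}.$$

We claim that for a sufficiently large fixed $L$, the event $\mathcal E_u$ costs at most $C\varepsilon/\ell$ for all small $\ell$ and all $u$. Put $\delta'=\frac\delta2\min_{\bigcup D_j}x^\kappa$ and impose four conditions.

1. Require $|R_u|\le\Lambda V$ outside $D$. There $V\ge c|x|^{2H}$, so by Anderson's inequality the probability tends to one.

2. Require an oscillation of at most $\delta'\ell^H$ on each block. By scaling, (11) and (a), the total cost is at most $\varepsilon/\ell$ if $L$ is large.

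3. Require $|R_u|\le\delta'\ell^H$ at the endpoints of the blocks, where $R_u=B$. By (b), the bound $(L\ell)^H$ in place of $\delta'\ell^H$ costs at most $C/(L\ell)$. Shrinking a centered cube in dimension $d$ by a factor $t\le1$ multiplies its Gaussian measure by at least $t^d$. The cost is thus at most $C(1+\ln(L^H/\delta'))/(L\ell)$, which is at most $\varepsilon/\ell$ if $L$ is large.

4. Cut the part of $D$ not covered by blocks at the points $\pm2^{-i}$, $i\ge0$. On each resulting interval $P$ require an oscillation of at most $c\delta\ell^H\min_P|x|^\kappa$. The uncovered part exceeds $D\setminus\bigcup D_j$ by a set of length $O(\ell)$. By (a) and (b), the cost is at most $C\delta^{-1/H}\ell^{-1}\sum_P\int_P|x|^{-\kappa/H}dx\le C\varepsilon/\ell$ for small $\ell$.

Conditions 2 and 3 give the required bound on the blocks. On an uncovered component, start from $0$ or from the block endpoint on its left, and sum the oscillations in condition 4. The sum is geometric, so the bound holds there too if $c$ is small. Together with (a), this proves the claim.

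*Step 4: the shift.* Since $S(L)\ge e^{-\lambda L}$, there is a continuous $h_0$ with

$$EF_{[0,L],1}(B_{[0,L]}+h_0)\ge e^{-(\lambda+\varepsilon)L}.$$

On each block $[y,y+L\ell_j)$ put $h_u(x)=\ell_j^Hh_0((x-y)/\ell_j)$, and let $h_u=0$ elsewhere.

We also need a margin that absorbs $R_u$. Take a nonnegative $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\chi(x)\ge|x|^\kappa$ for $1\le|x|\le2$. Let

$$g(x)=\sum_{0\le i\le\lceil\log_2(1/\eta)\rceil}2^{-i\kappa}\chi(2^ix).$$

Then $0\le g\le C|x|^\kappa$ everywhere, and $g\ge|x|^\kappa$ for $\eta\le|x|\le2$. By the choice of $\kappa$, $\|g\|\le C\eta^{\kappa-H}\le C\ell^{-H}$.

On $\mathcal E_u$ the function $R_u+\delta\ell^Hg$ is at least $-\Lambda V$ outside $[-\eta,\eta]$. On $(0,b)$ its absolute value is at most $C\delta\ell^Hx^\kappa$. Hence

$$G(B+h_u+\delta\ell^Hg)\ge e^{-C\varepsilon/\ell}\,1_{\mathcal E_u}\prod_j\prod_{J\subset D_j}F_{J,\Lambda w_j}(B_J+h_u),$$

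where the blocks $J$ are taken half-open. By independence and scaling,

$$\ell\ln EG(B+h_u+\delta\ell^Hg)\ge-\lambda\int_0^bw^\beta-C\varepsilon.\tag{12}$$

The function $h_u$ oscillates rapidly, so we average it before removing it. The functional $G$ is log-concave. By (c), (12) remains true with $h_u$ replaced by the average $\bar h$ over $u\in\{0,1/M,\dots,(M-1)/M\}$.

The function $\ell^{-H}\bar h$ is bounded uniformly in $\ell$ and vanishes outside $\bigcup D_j$. At points of $D_j$ farther than $L\ell_j$ from its ends, it is $w_j^{-\beta H}$ times a Riemann sum for the mean of $h_0$. For large $M$ it is thus as close to a constant there as we please. Consequently there is $g_1\in C_c^\infty(0,b)$, independent of $\ell$, such that for small $\ell$

$$g_1\ge\ell^{-H}\bar h,\qquad\int_0^bw\,(g_1-\ell^{-H}\bar h)\le\varepsilon.$$

For $d\ge0$ we have $G(y+d)\ge G(y)\exp(-\Lambda\int wd)$. So the lower bound (12) also holds for $EG(B+h)$ with $h=\ell^H(g_1+\delta g)$. The norm $\|h\|$ stays bounded as $\ell\to0$. Since $G\le1$, the Cameron–Martin formula and Hölder's inequality give

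$$EG(B+h)\le(EG(B))^{1/(1+\varepsilon)}\exp\big(\|h\|^2/(2\varepsilon)\big).$$

Let $\ell\to0$ and then $\varepsilon\to0$. This proves (ii).

*Step 5: formula (5).* By Step 1, $EF_{[1,L],1}(B)\le S(L-1)$. For the converse, apply (ii) with $b=1$, $w=1$, $N=1$, $\Lambda=L^{1+H}$ and $V=\operatorname{dist}(\cdot,[0,1])^{2H}$. Then $G\le F_{[1/L,1],\Lambda}$, and scaling gives $EG(B)\le EF_{[1,L],1}(B)$. □

*Proof of Lemma 5* We first work at an arbitrary small scale $\delta$. For $u=(s,t)\in Q_R$ put $\Delta_u=f_{\theta_n+\delta s,\,q+\delta^Ht}-f_{\theta_n,q}$. As $\delta\to0$ and $\theta_n\to\theta_0$, uniformly in $u,u'\in Q_R$,

$$\frac{E(\Delta_u-\Delta_{u'})^2(X_1)}{A\sigma^2\delta^{2H}}\to|s-s'|^{2H}+c_0^2(t-t')^2,\tag{13}$$

where $A\sigma^2c_0^2=\int_{\theta_0}^1(x-\theta_0)^{2q}\ln^2(x-\theta_0)\,d_X(x)\,dx$.

To see this, change one parameter at a time. For the change in $\theta$, substitute $x=\theta_n+\delta y$ and note that $\delta^{r-q}\to1$ when $r-q=O(\delta^H)$. For the change in $r$, use that $f_{\theta,r}$ has two bounded derivatives in $r$ near $q$. The first difference is $O(\delta)$ in $L_1$ and the second is $O(\delta^H)$ uniformly. So the cross term is $O(\delta^{1+H})=o(\delta^{2H})$.

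The same computation and the bound $|f_{\theta,r}-f_{\theta',r}|\le|\theta-\theta'|^r$ give

$$E(\Delta_u-\Delta_{u'})^2(X_1)\le C\delta^{2H}|u-u'|,\qquad\|\Delta_u-\Delta_{u'}\|_\infty\le C(\delta|u-u'|)^{q/2}.\tag{14}$$

Let $v=nA\delta^{2H}$, and let $Z$ be defined like $Z_n$ with $\delta$ in place of $\delta_n$. Put $\bar Z=Z-EZ$. Then $vZ(u)$ is a sum of $n$ independent copies of

$$\mu_u=\sigma^{-2}\big(\epsilon_1\Delta_u(X_1)-\Delta_u(X_1)^2/2\big).$$

By (13), $EZ\to-(|s|^{2H}+c_0^2t^2)/2$ uniformly on $Q_R$.

We have $|\mu_u-\mu_{u'}|\le C(1+|\epsilon_1|)|\Delta_u-\Delta_{u'}|(X_1)$. By (14) and the exponential moment of $\epsilon_1$,

$$\ln E\exp\Big(yv\,\frac{\bar Z(u)-\bar Z(u')}{|u-u'|^{q/2}}\Big)\le C_1y^2v\qquad\text{for }|y|\le c\delta^{-q/2}.$$

Apply Chernoff's bound to the $O(4^j)$ neighboring pairs of the $j$th dyadic grid, with threshold $2(j+1)C_1y\,|u-u'|^{q/2}$, and chain. For the Hölder norm of order $q/4$ this yields

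$$P(\|\bar Z\|_{q/4}>y)\le Ce^{-cy^2v},\qquad0<y\le c\delta^{-q/2}.\tag{15}$$

(ii) Take $\delta=\delta_n$. By (15), the sequence $\bar Z$ is exponentially tight in $C(Q_R)$. For a fixed linear combination $\mu=\sum y_k\mu_{u_k}$, Taylor's formula and (14) give

$$\ln Ee^{\mu-E\mu}=\frac1{2\sigma^2}E\Big(\sum y_k\Delta_{u_k}(X_1)\Big)^2+o(\delta_n^{2H}).$$

By (13), this expression multiplied by $n/v_n$ tends to half the variance of $\sum y_k(B(s_k)+c_0t_kN_0)$. Here $N_0$ is standard normal and independent of $B$. The Gärtner–Ellis theorem and exponential tightness (Dembo and Zeitouni 1998, Chaps. 2 and 4) show that $\bar Z$ satisfies the same large deviation principle as $(B(s)+c_0tN_0)/\sqrt{v_n}$. Adding the mean proves (ii).

(i) By (13), there are $\delta_*,c_1>0$ such that $EZ\le-c_1$ on $Q_2\setminus Q_1$ for all $\delta\le\delta_*$ and all large $n$. Apply (15) on $Q_2$, with a small fixed $y$, at each scale $\delta=2^jR\delta_n\le\delta_*$. The probability that $\sup\mathcal L_n\ge0$ on one of these shells is at most

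$$\sum_{j\ge0}C\exp\big(-c\,2^{2Hj}R^{2H}v_n\big),$$

where the constants do not depend on $R$.

The remaining parameters lie outside a fixed neighborhood of $(\theta_0,q)$. Set $f_{\theta,\infty}=0$. The map $(\theta,r)\mapsto f_{\theta,r}$ is continuous from the compact set $[0,1]\times[0,\infty]$ to $L_2$, and it takes the value $f_{\theta_0,q}$ only once. Hence $E\mathcal L_n\le-cn$ for the remaining parameters.

Since $f_{\theta,r}$ is monotone in both parameters, finitely many brackets $[f_-,f_+]$ of arbitrarily small $L_1$-size cover the family. Within a bracket, $\mathcal L_n$ varies by at most $C\sum_i(1+|\epsilon_i|)(f_+-f_-)(X_i)$. By Bernstein's inequality, the supremum of $\mathcal L_n$ over the remaining parameters is negative with probability at least $1-Ce^{-cn}$. As $n/v_n\to\infty$, this proves (i). □
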